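# Decodable Low Distortion Embeddings for Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $\{0,1\}^d$ under edit distance has a 1-Lipschitz embedding into $\ell_1$ with a randomized *decoder*. The decoder maps every vector to a string, inverts the embedding exactly on its image, and is Lipschitz in expectation with constant $2^{O(\sqrt{\log d\log\log d})}$. This is optimal up to the constant in the exponent. After randomized preprocessing, both maps can be evaluated in expected polynomial time. We also show that the decoder must be randomized: a deterministic decoder with subpolynomial slope has jumps of size $d^{1-o(1)}$. The same argument shows that every bijection between $\{0,1\}^d$ under edit distance and the Hamming cube has distortion $\Omega(d^{1/3})$.

## 1 Introduction

Let $(X,\mathrm{dist})$ be a metric space and let $\varphi:X\to\ell_1$ be 1-Lipschitz. A *$K$-decoder* for $\varphi$ is a random map $\rho:\ell_1\to X$ such that $\rho(\varphi(x))=x$ always, and

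$$\mathrm E\,\mathrm{dist}(\rho(u),\rho(v))\le K\|u-v\|_1\qquad\text{for all vectors }u,v .$$

An embedding that has a $K$-decoder has distortion at most $K$, but a decoder gives more than a distortion bound. Averaging embedded points, adding noise to them, or optimizing over the host space produces vectors that are not images of anything. A decoder carries such vectors back to $X$ and keeps nearby vectors close.

We consider the *edit distance* $\mathrm{ed}$ on $\{0,1\}^d$, the least number of insertions, deletions and substitutions that turn one string into another. Ostrovsky and Rabani [17] embedded this metric into $\ell_1$ with distortion $2^{O(\sqrt{\log d\log\log d})}$. Following the lower bounds of Khot and Naor [10] and of Krauthgamer and Rabani [12], a recent preprint of OpenAI [16] shows that distortion $2^{\Omega(\sqrt{\log d\log\log d})}$ is necessary. The proof in [17] bounds the Lipschitz constant of $\varphi^{-1}$ on the image of $\varphi$. We ask whether an embedding of this quality can have an inverse that is Lipschitz on the whole space. To our knowledge this question has not been considered.

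We show that it can. We construct an embedding into $\ell_1$ of dimension $d^{3+o(1)}$ that has a $K$-decoder with $K=2^{O(\sqrt{\log d\log\log d})}$ (Theorem 8). By [16], only the constant in the exponent can be improved. Both maps are efficient, once some random data depending only on $d$ has been chosen. It follows that every Lipschitz map from strings into any Banach space factors through this one embedding with loss $K$. It also follows that, given an arbitrary vector, one can efficiently find a string whose image is approximately closest to it.

Earlier results give only nearly linear bounds on $K$. The scaled identity embedding with threshold rounding has $K=O(d)$. Decoders are closely related to the stochastic retractions of Lipschitz extension theory [14, 15]. There, the theorem of Lee and Naor [14] for $n$-point sets loses $O(\log n/\log\log n)$, which in our case is $O(d/\log d)$ on top of the distortion. The randomized embedding of Chakraborty, Goldenberg and Koucký [6] can be inverted on its image with high probability, and it maps distance $k$ to distance $O(k^2)$ with constant probability. Koucký and Saks [11] use the embedding of [17] to recover edit operations from two sketches, and Andoni and Onak [2] adapt it to estimate edit distance quickly. These works do not decode arbitrary vectors.

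Deterministic decoders behave very differently. Suppose that $\varphi$ is 1-Lipschitz and has a deterministic left inverse with $\mathrm{ed}(\rho(u),\rho(v))\le K\|u-v\|_1+J$ for all $u,v$, where $K\ge1$. We show that $K^2(K+J)=\Omega(d)$ (Corollary 14). So if the slope $K$ is $d^{o(1)}$, the jump $J$ is nearly the diameter of the space. The reason is that edit distance has no stable rule for taking the majority of three strings. It also follows that every bijection between the edit metric and the Hamming metric on $\{0,1\}^d$ has distortion $\Omega(d^{1/3})$, although each metric embeds well into a higher dimensional version of the other [17, 4]. (Benjamini, Cohen and Shinkar [3] study such bijections between the cube and the Hamming ball.) We do not know whether the exponent $1/3$ is tight.

Our recursion over blocks, shifts and scales is that of [17], as is the hashing of words by random coordinates. The new part replaces the histograms of [17] by objects that can be decoded stably. It uses min-wise sampling [5], the expander code of Alon et al. [1], an erasure-finding procedure like Viderman's [19], and the monotonicity of submodular minimizers [18]. Randomizing a parameter to make an algorithm Lipschitz is familiar from the work of Kumabe and Yoshida [13]. The lower bound is a filling argument, in the spirit of the topological obstructions to continuous means [7].

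## 2 Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $d$ is assumed to be sufficiently large. As in [17], $\mathrm{shifts}(x,s)$ is the multiset of the $s$ substrings of $x$ of length $|x|-s+1$. When we evaluate a random map at several points, we use the same coins at all of them.

A *word space* is a product $\Omega=\prod_{i\in[N]}\{0,1\}^{k_i}$. Its elements are *words*, and their $N$ components are *symbols*. The *size* of $\Omega$ is $\sum_i k_i$. We write $\mathcal H(u,v)$ for the number of symbols in which $u$ and $v$ differ, and $0$ for an all-zero symbol or word.

Let $x,y\in\{0,1\}^n$. A *move* from $x$ to $y$ consists of an interval $[a,b]\subseteq[n]$ and a sign $\sigma\in\{\pm1\}$ such that $y_t=x_t$ for $t\notin[a,b]$, and $y_t=x_{t+\sigma}$ whenever $t,t+\sigma\in[a,b]$. In other words, a move deletes one letter and inserts one. Its *reverse* is the move from $y$ to $x$ with the same interval and the opposite sign. Strings joined by a move are *adjacent*. In particular, every string is adjacent to itself.

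**Fact 1.** Two strings $x,y$ of equal length are joined by at most $\mathrm{ed}(x,y)$ moves. Adjacent strings have edit distance at most 2, and their numbers of ones differ by at most 1. They remain adjacent if both are restricted to the same interval, or if both are padded with the same number of zeros.

For the first statement, note that $x$ and $y$ have a common subsequence that omits at most $\mathrm{ed}(x,y)$ letters of each. Exchange the omitted letters one at a time. The other statements are immediate.

The decoder will produce one candidate string for each scale, and we need a stable way to choose among them. Let $b$ be a power of 2, and call $1,2,4,\dots,b$ the *scales*. Let $Y=(y_s)$ list a string in $\{0,1\}^b$ for each scale. Given $Q\ge1$, draw $\tau$ uniformly from $[Q,2Q]$. The *test* at a scale $s<b$ passes if $\mathrm{ed}(y_s,y_{2s})\le\tau s$. The *descent* starts at scale $b$ and steps from $2s$ to $s$ as long as the test at $s$ passes. Let $\mathrm{desc}(Y)$ be the string at the last scale reached.

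**Lemma 2.** If the descent reaches scale $s$, then $\mathrm{ed}(\mathrm{desc}(Y),y_s)\le2Qs$. Moreover, for any two lists $Y,Y'$,

$$\mathrm E\,\mathrm{ed}(\mathrm{desc}(Y),\mathrm{desc}(Y'))\le30\sum_s\min\{Qs,\mathrm{ed}(y_s,y'_s)\}.$$

**Proof:** The steps below scale $s$ cost at most $2Q(s/2+s/4+\cdots)\le 2Qs$, which gives the first claim.

Put $e_s=\mathrm{ed}(y_s,y'_s)$ and $f_s=\min\{Qs,e_s\}$. Call a scale $s<b$ *critical* if $e_s>Qs$, or if the two tests at $s$ have different outcomes. Notice that $e_b\le Qb$. If no scale is critical, both descents stop at the same scale $s$, and the outputs are at distance $f_s$.

Otherwise, let $t$ be the largest critical scale. If the descents stop above $2t$, they stop at the same scale $s$, and the distance is again $f_s$. If not, both reach $2t$, and the distance is at most $e_{2t}+8Qt\le10Qt$. In every case the distance is at most

$$10\sum_sf_s+\sum_{s<b}10Qs\cdot\mathbf 1[\text{the tests at }s\text{ differ}].$$

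The tests at $s$ differ with probability at most $\min\{1,(e_s+e_{2s})/(Qs)\}\le(f_s+f_{2s})/(Qs)$. Taking expectations proves the lemma. □

## 3 The Embedding

This section constructs a randomized encoder into a word space, together with a decoder that does not know the encoder's coins. Running time and the passage to $\ell_1$ are treated in Section 4.

**Theorem 3.** For every $d$ there are numbers $A,K=2^{O(\sqrt{\log d\log\log d})}$, a word space $\Omega$ whose size and number of symbols are $d^{1+o(1)}$, and independent random maps $\mathrm{Enc}:\{0,1\}^d\to\Omega$ and $\mathrm{Dec}:\Omega\to\{0,1\}^d$ such that for all strings $x,y$ and all words $u,v$:

1. $\mathrm E\,\mathcal H(\mathrm{Enc}(x),\mathrm{Enc}(y))\le A\cdot\mathrm{ed}(x,y)$;
2. $\mathrm E\,\mathrm{ed}(\mathrm{Dec}(u),\mathrm{Dec}(v))\le K\cdot\mathcal H(u,v)$;
3. $\mathrm{ed}(\mathrm{Dec}(u),x)\le K\cdot\mathcal H(u,\mathrm{Enc}(x))$ for every outcome of the coins of both maps.

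Here is an outline. We cut $x$ into blocks. For each block and each scale $s$, we recursively encode the $s$ shifts of the block and combine the results into one word that is close to one of them. If an edit merely displaces the block, this word changes with probability about $1/s$, but when it changes it may change completely. We therefore pack it into $O(s\log d)$ large symbols, so that the expected number of changed symbols is polylogarithmic.

The decoder unpacks each word and decodes it recursively. At scale $s$ this gives the block up to an error proportional to $s$, and Lemma 2 combines the scales. The main difficulty is stable unpacking, since one large symbol carries information about many small ones.

We begin with the combining step. For multisets $\mathcal A,\mathcal B$ of $s$ words each, let

$$\delta(\mathcal A,\mathcal B)=\frac1s\min_\pi\sum_{a\in\mathcal A}\min\{s,\mathcal H(a,\pi(a))\},$$

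where $\pi$ ranges over the bijections from $\mathcal A$ to $\mathcal B$. This is the transportation cost used in [17].

**Lemma 4.** For every word space $\Omega$ and every $s\ge1$, there is a random map $\mathrm{Sel}_s$ from $s$-element multisets of words to $\Omega$ with the following properties.

1. $\mathrm{Sel}_s(\mathcal A)$ is always within distance $16s\log(2s)$ of a member of $\mathcal A$, and $\mathrm{Sel}_1(\{a\})=a$.
2. $\mathrm E\min\{s,\mathcal H(\mathrm{Sel}_s(\mathcal A),\mathrm{Sel}_s(\mathcal B))\}\le1+100\log(2s)\cdot\delta(\mathcal A,\mathcal B)$.

**Proof:** Put $R=4s\log(2s)$. Choose $I\subseteq[N]$ by including each position independently with probability $1/s$. The *label* of a word is its restriction to $I$. Choose a uniformly random order on all pairs $(z,k)$, where $z$ is a label and $k\in[s]$. Finally, draw $\theta$ uniformly from $[1/2,3/4]$.

The *keys* of $\mathcal A$ are the $s$ pairs $(z,k)$ such that at least $k$ members of $\mathcal A$ have label $z$. Take the first key in the random order. The *bucket* is the multiset of members that have its label. If the bucket has diameter greater than $R$, output its lexicographically first member. Otherwise, at each position output the symbol whose frequency in the bucket exceeds $\theta$, or $0$ if there is no such symbol.

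In the second case, let $a$ be a member of the bucket. The output can differ from $a$ only at positions where at least a quarter of the bucket differs from $a$. There are at most $4R$ such positions. A bucket with one member outputs that member. This proves property 1.

Write $\mathcal A=\{a^1,\dots,a^s\}$ and $\mathcal B=\{b^1,\dots,b^s\}$, indexed according to an optimal bijection, and put $h_r=\mathcal H(a^r,b^r)$ and $\delta=\delta(\mathcal A,\mathcal B)$. Let $X$ be the set of $r$ for which $a^r$ and $b^r$ have different labels. Then $\mathrm E|X|\le\sum_r\min\{1,h_r/s\}=\delta$.

Call $I$ *good* if any two of the $2s$ words that share a label are within distance $R$. This fails with probability at most $2s^2e^{-R/s}\le1/(2s)$, which contributes at most $1/2$ to the expectation in property 2.

Fix a good $I$. Let $A_z$ and $B_z$ be the sets of indices $r$ for which $a^r$, respectively $b^r$, has label $z$. Then $\sum_z|A_z\triangle B_z|=2|X|$. So the two sets of keys have symmetric difference at most $2|X|$, and their first keys differ with probability at most $2|X|/s$. This event contributes at most $2|X|$.

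Put $n_z=\max\{|A_z|,|B_z|\}$. The probability that the first keys agree and have label $z$ is at most $n_z/s$. In that case, couple uniform members $a,b$ of the two buckets so that $(a,b)=(a^r,b^r)$ with probability at least $1/n_z$ for each $r\in A_z\cap B_z$. The remaining probability is at most $|A_z\triangle B_z|/n_z$. Hence

$$\mathrm E\,\mathcal H(a,b)\le\frac1{n_z}\Big(\sum_{r\in A_z\cap B_z}\min\{R,h_r\}+R\,|A_z\triangle B_z|\Big).$$

The outputs differ at position $i$ only if $\theta$ separates the two frequencies of some symbol at that position. This has probability at most 4 times the $\ell_1$ distance between the two frequency vectors, which is at most $8\Pr[a_i\ne b_i]$. Summing over $i$ and $z$, the case of equal first keys contributes at most

$$\frac8s\Big(\sum_r\min\{R,h_r\}+2R|X|\Big)\le\frac{8R}{s}\,(\delta+2|X|).$$

Averaging over $I$ gives a total of at most $1/2+(2+24R/s)\delta\le1/2+100\log(2s)\,\delta$. □

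We turn to the packing step. Let $\Delta\ge6000$ and $M=100\Delta s$. Consider a bipartite graph between $[N]$ and $[M]$ in which every $i\in[N]$ has $\Delta$ neighbors, and write $\Gamma(C)$ for the set of neighbors of $C\subseteq[N]$. Assume that

$$|\Gamma(C)|\ge0.9\Delta|C|\qquad\text{whenever }|C|\le s.\tag{1}$$

Such graphs exist with $\Delta=O(\log(2N))$, by Lemma 15 in the appendix.

Call $J\subseteq[M]$ *small* if $|J|\le\Delta s/20$. For a small $J$ and $\lambda\in[0.6\Delta,0.7\Delta]$, consider the problem of minimizing

$$F_J(C)=|J\cup\Gamma(C)|-\lambda|C|\qquad\text{over }C\subseteq[N],\ |C|\le s.$$

In the application, $J$ is a set of suspect large symbols and $C$ is a set of positions to be erased. Each erasure earns a reward $\lambda$. Choosing the reward at random makes the solution stable.

**Lemma 5.** For a small $J$, every minimizer of $F_J$ has size at most $10|J|/\Delta$. There is a least minimizer $C_\lambda(J)$ under inclusion, and it can be found in polynomial time. If $J\subseteq J'$ are small, $|J'\setminus J|\le1$, and $\lambda$ is uniform in $[0.6\Delta,0.7\Delta]$, then

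$$\mathrm E\,|C_\lambda(J)\triangle C_\lambda(J')|\le10/\Delta.$$

**Proof:** Start with $U=\emptyset$. While some $i\notin U$ has at least $0.2\Delta$ neighbors in $J\cup\Gamma(U)$, add it to $U$. As long as $|U|\le s$, condition (1) gives

$$0.9\Delta|U|\le|J\cup\Gamma(U)|\le|J|+0.8\Delta|U|.$$

So $|U|\le10|J|/\Delta\le s/2$. In particular $|U|$ never reaches $s$, and this bound holds when the process stops.

Suppose that $|C|\le s$ and that $C'=C\setminus U$ is not empty. By (1) and the stopping rule, $C'$ has more than $0.7\Delta|C'|\ge\lambda|C'|$ neighbors outside $J\cup\Gamma(U)$. Hence $F_J(C\cap U)<F_J(C)$. So every minimizer lies in $U$.

Minimizing over subsets of $U$ is a minimum cut problem. Join the source to each $i\in U$ with capacity $\lambda$, join $i$ to its neighbors with infinite capacity, and join each $j\notin J$ to the sink with capacity 1. The minimum cut with the least source side gives the least minimizer.

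Now let $J\subseteq J'$, $C=C_\lambda(J)$ and $C'=C_\lambda(J')$. The union of $J\cup\Gamma(C)$ and $J'\cup\Gamma(C')$ is $J'\cup\Gamma(C\cup C')$, and their intersection contains $J\cup\Gamma(C\cap C')$. Therefore

$$F_J(C\cap C')+F_{J'}(C\cup C')\le F_J(C)+F_{J'}(C').$$

Since $|C\cup C'|\le s$, the set $C\cap C'$ minimizes $F_J$. Thus $C\subseteq C'$.

Let $V(\lambda)=\min F_{J'}-\min F_J$, so that $0\le V(\lambda)\le1$. Each minimum is a piecewise linear function of $\lambda$. Away from its breakpoints, its derivative is minus the size of the minimizer. Hence

$$\int_{0.6\Delta}^{0.7\Delta}\big(|C_\lambda(J')|-|C_\lambda(J)|\big)\,d\lambda=V(0.6\Delta)-V(0.7\Delta)\le1.$$

Dividing by $0.1\Delta$ completes the proof. □

Let $\Omega$ be a word space with $N$ symbols. For $c\in\Omega$, let $T(c)$ be the word with $M$ symbols whose $j$-th symbol lists $c_i$ for all neighbors $i$ of $j$. It lies in a word space $\Omega'$ whose size is $\Delta$ times that of $\Omega$. Clearly,

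$$\mathcal H(T(c),T(c'))\le\min\{M,\Delta\mathcal H(c,c')\}\le100\Delta\min\{s,\mathcal H(c,c')\}.\tag{2}$$

**Lemma 6.** There is a random map $\tilde T:\Omega'\to\Omega$ with the following properties.

1. If $\mathcal H(u,T(c^*))\le s$, then $\mathcal H(\tilde T(u),c^*)\le\mathcal H(u,T(c^*))$ always.
2. If $u,v\in\Omega'$ differ in one symbol, then $\mathrm E\min\{s,\mathcal H(\tilde T(u),\tilde T(v))\}\le1$.

**Proof:** Draw $\lambda$ uniformly from $[0.6\Delta,0.7\Delta]$ and, independently, $\theta$ uniformly from $[40s,80s]$. In a word $u\in\Omega'$, each of the $\Delta$ neighbors of $i$ casts a vote for the value at position $i$. Let $c$ be the word of plurality values, with ties broken lexicographically. Put $J(u,c)=\{j:u_j\ne T(c)_j\}$.

If $J(u,c)$ is not small, reject. Otherwise, obtain $z(u)$ from $c$ by setting the positions in $C_\lambda(J(u,c))$ to $0$. Reject if $\mathcal H(u,T(z(u)))>\theta$. The output $\tilde T(u)$ is $0$ upon rejection, and $z(u)$ otherwise.

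Suppose that $r=\mathcal H(u,T(c^*))\le81s$. Let $P$ be the set of positions where $c$ and $c^*$ differ. Each $i\in P$ has at most $\Delta/2$ neighbors at which $u$ agrees with $T(c^*)$. So, by (1), every $P'\subseteq P$ with $|P'|\le s$ satisfies $0.9\Delta|P'|\le r+0.5\Delta|P'|$. Since $2.5r/\Delta<s$, it follows that $|P|\le2.5r/\Delta$. Consequently,

$$|J(u,c)|\le r+\Delta|P|\le3.5r\le284s.\tag{3}$$

As $\Delta s/20\ge300s$, this set is small, and it stays small if one element is added. Lemma 5 now gives $\mathcal H(z(u),c^*)\le37.5r/\Delta\le r$, and hence $\mathcal H(u,T(z(u)))\le39r$. If $r\le s$, there is no rejection. This proves property 1.

Let $u,v$ differ in one symbol. If both are farther than $80s$ from the image of $T$, both are always rejected. Otherwise both are within $81s$ of it, and (3) applies to both. Let $c,c'$ be their plurality words, and put

$$J_0=J(u,c),\qquad J_1=J(v,c),\qquad J_2=J(v,c').$$

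The sets $J_0$ and $J_1$ differ in at most one element, so all three sets are small.

We claim that $C_\lambda(J_1)=C_\lambda(J_2)$, and that this set contains the set $D$ of positions where $c$ and $c'$ differ. Let $i\in D$. In $v$, the value $c_i$ gets at most $\Delta/2$ votes. The value $c'_i$ gets at most $\Delta/2$ votes in $u$, so it gets at most $\Delta/2+1$ votes in $v$. Therefore $i$ has at most $\Delta/2+1<\lambda$ neighbors outside $J_1$, and the same is true for $J_2$.

So adding $i$ to a set that does not contain it strictly decreases both $F_{J_1}$ and $F_{J_2}$. Minimizers have size at most $\lfloor s/2\rfloor\le s-1$, so this addition is feasible. Thus all minimizers of either function contain $D$. Finally, $J_1$ and $J_2$ agree outside $\Gamma(D)$, so the two functions agree on all sets containing $D$. This proves the claim.

It follows that $z(u)$ and $z(v)$ are obtained from the same word $c$, by zeroing $C_\lambda(J_0)$ and $C_\lambda(J_1)$ respectively. By Lemma 5, $\mathrm E\,\mathcal H(z(u),z(v))\le10/\Delta$. The two quantities that are compared with $\theta$ differ by at most $1+\Delta\mathcal H(z(u),z(v))$, which has expectation at most 11. So exactly one of $u,v$ is rejected with probability at most $11/(40s)$. The expectation in property 2 is therefore at most $11/40+10/\Delta\le1$. □

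**Proof of Theorem 3.** Put

$$B=2^{\lceil\sqrt{\log d\log\log d}\,\rceil},\quad h=\Big\lceil\frac{\log d}{\log B}\Big\rceil,\quad n=B^h,\quad\ell=\log(2n),\quad\Delta=6000\lceil\log d\rceil.$$

Then $d\le n<Bd$ and $\ell=O(\log d)$. It suffices to treat strings of length $n$. The encoder pads its input with zeros, and the decoder keeps the first $d$ letters of its output. By Fact 1, this at most doubles $K$.

For $k=0,\dots,h$ we construct $\Omega_k$, $\mathrm{Enc}_k$ and $\mathrm{Dec}_k$ for strings of length $B^k$, satisfying the three properties with constants $A_k,K_k\ge1$. For $k=0$ we use identity maps and $A_0=K_0=1$. Each level uses fresh coins, and all calls to one level share their coins.

Let $k\ge1$ and $b=B^{k-1}$. For each scale $s\le b$, fix a graph satisfying (1), and let $T_s,\tilde T_s$ be the resulting maps for $\Omega_{k-1}$. There are at most $\ell$ scales. Cut $x$ into blocks $x^1,\dots,x^B$ of length $b$, and put

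$$\mathcal A_{i,s}(x)=\{\mathrm{Enc}_{k-1}(w0^{s-1}):w\in\mathrm{shifts}(x^i,s)\},$$

$$\mathrm{Enc}_k(x)=\big(T_s(\mathrm{Sel}_s(\mathcal A_{i,s}(x)))\big)_{i,s}.$$

To decode $u=(u_{i,s})_{i,s}$, compute $y_{i,s}=\mathrm{Dec}_{k-1}(\tilde T_s(u_{i,s}))$. The $i$-th block of $\mathrm{Dec}_k(u)$ is $\mathrm{desc}((y_{i,s})_s)$, with $Q=60\ell K_{k-1}$.

The space $\Omega_k$ has $B\sum_s100\Delta s\le200\Delta B^k$ symbols. This is less than $d^3$, so Lemma 15 supplies the graphs. Its size is at most $(B\ell\Delta)^k$. Since $(\ell\Delta)^h=2^{O(\sqrt{\log d\log\log d})}$, both quantities are $d^{1+o(1)}$ at $k=h$.

*Property 1.* By Fact 1, it suffices to consider $x,x'$ joined by one move. Put $\delta_{i,s}=\delta(\mathcal A_{i,s}(x),\mathcal A_{i,s}(x'))$. If block $i$ is disjoint from the interval of the move, then $\delta_{i,s}=0$. If it lies inside the interval, the two multisets of shifts share $s-1$ members, so $\delta_{i,s}\le1$. At most two blocks remain. In these, corresponding padded shifts are adjacent, so $\mathrm E\,\delta_{i,s}\le2A_{k-1}$.

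By (2) and Lemma 4,

$$\mathrm E\,\mathcal H(\mathrm{Enc}_k(x),\mathrm{Enc}_k(x'))\le100\Delta\sum_{i,s}(1+100\ell\,\mathrm E\,\delta_{i,s})\le100\Delta\ell^2(101B+400A_{k-1}).$$

We take the right hand side as $A_k$.

*Property 2.* By the triangle inequality, we may assume that $u,v$ differ in one symbol, which lies in part $(i,s)$. Then only the candidate $y_{i,s}$ is affected. Let $z=\tilde T_s(u_{i,s})$ and $z'=\tilde T_s(v_{i,s})$. Condition on $z,z'$, and apply the induction hypothesis and Jensen's inequality. Together with Lemmas 2 and 6, this gives

$$\mathrm E\,\mathrm{ed}(\mathrm{Dec}_k(u),\mathrm{Dec}_k(v))\le30\,\mathrm E\min\{Qs,K_{k-1}\mathcal H(z,z')\}\le30Q.$$

We take $K_k=30Q=1800\ell K_{k-1}$.

*Property 3.* Fix all coins. Suppose that $u$ and $\mathrm{Enc}_k(x)$ differ in $r$ of the symbols belonging to block $i$. It suffices to show that this block is decoded with error at most $K_kr$. This is trivial if $r>b$, so assume that $r\le b$.

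Let $s\ge r$ be a scale. By Lemmas 4 and 6, the word $\tilde T_s(u_{i,s})$ is within distance $17s\ell$ of $\mathrm{Enc}_{k-1}(w0^{s-1})$ for some shift $w$ of $x^i$. Also, $\mathrm{ed}(w0^{s-1},x^i)\le2s$. The induction hypothesis gives

$$\mathrm{ed}(y_{i,s},x^i)\le19\ell K_{k-1}s.$$

Hence, if $s<b$, then $\mathrm{ed}(y_{i,s},y_{i,2s})\le57\ell K_{k-1}s\le Qs$. So all tests at scales $s\ge r$ pass.

If $r=0$, the descent reaches scale 1, where $y_{i,1}=\mathrm{Dec}_{k-1}(\mathrm{Enc}_{k-1}(x^i))=x^i$. If $r\ge1$, it reaches the least scale $s\ge r$, and $s\le2r$. By Lemma 2, the error is then at most $3Qs\le6Qr\le K_kr$.

Finally, the recurrences give $A_h\le B(\log d)^{O(h)}$ and $K_h\le(\log d)^{O(h)}$. Since $h=O(\sqrt{\log d/\log\log d})$, both are $2^{O(\sqrt{\log d\log\log d})}$. □

## 4 Implementation and Applications

The construction needs only a small change to become efficient.

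**Lemma 7.** Given the graphs, the maps of Theorem 3 can be implemented in expected time polynomial in $d$. An outcome of the encoder's coins has a description of polynomial length.

**Proof:** All calls to one level share their coins. Every string on which the encoder is called is a substring of $x$ followed by zeros. So each level has $O(n^2)$ distinct calls, and we store their results. The decoder makes $O((B\ell)^h)=d^{1+o(1)}$ calls in total. Each call performs polynomially many minimum cut and edit distance computations.

The random order in Lemma 4 is too long to store. Instead, encode keys injectively as elements of a field of size $2^q\ge4s^3$, with $q$ polynomial in $d$. Order them by their values under a random polynomial of degree less than $2s$, and break ties lexicographically.

The proof of Lemma 4 involves at most $2s$ keys, whose values are independent and uniform. A tie occurs with probability at most $2s^2/2^q\le1/(2s)$. In the absence of ties, the order is uniform. So the bound obtained in that proof increases by at most $1/2$, which its statement allows.

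Each real threshold matters only through its position among polynomially many rational numbers. We generate its digits until this position is determined, and then store a rational number in the same position. □

We now prove the main result.

**Theorem 8.** For every $d$ there are $D=d^{3+o(1)}$, $K=2^{O(\sqrt{\log d\log\log d})}$, a map $\varphi:\{0,1\}^d\to\ell_1^D$, and a random map $\rho:\ell_1^D\to\{0,1\}^d$ such that for all strings $x,y$ and all vectors $u,v$:

1. $\|\varphi(x)-\varphi(y)\|_1\le\mathrm{ed}(x,y)$;
2. $\rho(\varphi(x))=x$ always;
3. $\mathrm E\,\mathrm{ed}(\rho(u),\rho(v))\le K\|u-v\|_1$.

A randomized algorithm constructs such a pair with probability at least $1-1/d$. The construction, the evaluation of $\varphi$, and the evaluation of $\rho$ on rational vectors take expected polynomial time.

**Proof:** Let $A$ and $K'$ be the constants of Theorem 3, and let $N$ be the number of symbols of $\Omega$. Choose the at most $h\ell$ graphs by Lemma 15, each with failure probability $d^{-2}$. Draw $m$ independent outcomes $\mathrm{Enc}^1,\dots,\mathrm{Enc}^m$ of the encoder.

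For adjacent $x,y$, the variable $\mathcal H(\mathrm{Enc}(x),\mathrm{Enc}(y))$ lies in $[0,N]$ and has mean at most $2A$. By the Chernoff bound, its average over the $m$ outcomes exceeds $4A$ with probability at most $e^{-m/(3N)}$. There are at most $4d^22^d$ adjacent pairs. So, for a suitable $m=O(Nd)$, all these averages are at most $4A$ except with probability $2^{-d}$. The total failure probability is less than $1/d$.

We use the following result of Justesen [9]. There is a constant $\gamma>0$ such that $k$-bit messages have a binary code of length $O(k+1)$ that can be encoded, and decoded from a $\gamma$ fraction of errors, in polynomial time. For a symbol $a$ at position $j$ of $\Omega$, let $G_j(a)$ be its codeword divided by the length of the code. Then $\|G_j(a)-G_j(a')\|_1\le1$. Put

$$\varphi(x)=\frac1{4Am}\big(G_j(\mathrm{Enc}^r(x)_j)\big)_{r\in[m],\,j\in[N]}.$$

The dimension is $d^{3+o(1)}$. Adjacent strings are mapped to distance at most 1, so property 1 follows from Fact 1.

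To compute $\rho(u)$, draw $r\in[m]$ and $\theta\in[\gamma/4,\gamma/2]$ uniformly. For each $j$, let $p_j$ be $4Am$ times part $(r,j)$ of $u$. Let $w_j$ be the symbol $a$ with $\|p_j-G_j(a)\|_1\le\theta$, or $0$ if there is none. Output $\mathrm{Dec}(w)$.

If $\|p_j-G_j(a)\|_1\le\gamma/2$, then rescaling $p_j$ and rounding it to bits gives the codeword of $a$ with at most a $\gamma$ fraction of errors. So at most one symbol is this close to $p_j$, and it can be found efficiently. If $u=\varphi(x)$, then $w=\mathrm{Enc}^r(x)$, and property 2 follows from Theorem 3.

Let $p'_j,w'_j$ be the corresponding objects for $v$. If $w_j\ne w'_j$, then $\theta$ lies between $\|p_j-G_j(a)\|_1$ and $\|p'_j-G_j(a)\|_1$ for one of at most two symbols $a$. For fixed $r$, this has probability at most $8\|p_j-p'_j\|_1/\gamma$. Summing over $j$ and averaging over $r$ gives $\mathrm E\,\mathcal H(w,w')\le32A\|u-v\|_1/\gamma$. So property 3 holds with $K=32AK'/\gamma$. □

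Properties 1–3 imply that $\varphi$ has distortion at most $K$. By [16], for every sufficiently large $d$ some set of binary strings of a common length at most $d$ requires $\ell_1$ distortion $2^{\Omega(\sqrt{\log d\log\log d})}$. Appending a common suffix preserves edit distance, so the same lower bound holds for $K$.

In the following applications, $\varphi$, $\rho$, $D$ and $K$ are as in Theorem 8. The first says that $\varphi$ is a universal feature map for Lipschitz functions of strings. For real-valued functions this follows from low distortion alone. The content of the corollary is that the target is arbitrary.

**Corollary 9.** Let $Z$ be a Banach space and let $f:(\{0,1\}^d,\mathrm{ed})\to Z$ be 1-Lipschitz. Then $f=F\circ\varphi$ for a $K$-Lipschitz map $F:\ell_1^D\to Z$ whose values lie in the convex hull of the values of $f$.

**Proof:** Put $F(u)=\mathrm E\,f(\rho(u))$. □

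The next application solves the preimage problem for $\varphi$ approximately.

**Corollary 10.** For every vector $u$, we have $\mathrm E\|\varphi(\rho(u))-u\|_1\le(K+1)\min_x\|\varphi(x)-u\|_1$.

**Proof:** For every $x$, we have $\mathrm E\|\varphi(\rho(u))-\varphi(x)\|_1\le\mathrm E\,\mathrm{ed}(\rho(u),x)\le K\|u-\varphi(x)\|_1$. Apply the triangle inequality. □

The last application uses the Lipschitz condition between two vectors that both lie outside the image. We are given a graph with nonnegative edge weights in which $k$ vertices are labeled by strings in $\{0,1\}^d$. We must label the other vertices by strings in $\{0,1\}^d$ so as to minimize the weighted sum of edit distances along the edges. Rounding methods for 0-extension lose a factor $O(\log k/\log\log k)$ [8]. The following bound is better only for very large $k$, but it does not depend on the graph at all.

**Corollary 11.** Given $\varphi$ and $\rho$, a labeling of expected cost at most $K$ times the optimum can be found in expected polynomial time.

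**Proof:** Replace the given labels by their images under $\varphi$, and solve the same problem in $\ell_1^D$ by linear programming. Its value is at most the original optimum. Apply $\rho$ to all the vectors, using the same coins. □

## 5 Deterministic Decoders

A *majority rule* is a map $\mu:(\{0,1\}^d)^3\to\{0,1\}^d$ with $\mu(x,x,y)=\mu(x,y,x)=\mu(y,x,x)=x$. For Hamming distance, coordinatewise majority is a 1-Lipschitz rule. Edit distance has nothing comparable.

**Theorem 12.** Let $K\ge1$ and $J\ge0$. Suppose that a majority rule satisfies

$$\mathrm{ed}(\mu(x,y,z),\mu(x',y',z'))\le K\big(\mathrm{ed}(x,x')+\mathrm{ed}(y,y')+\mathrm{ed}(z,z')\big)+J$$

for all arguments. Then $K^2(K+J)=\Omega(d)$.

The idea is that shifting a periodic string through one period gives a short closed walk that is hard to contract. The walk transports every boundary between a long run of zeros and a long run of ones. A much shorter closed walk can transport only a few such boundaries. A stable majority rule would decompose the first walk into too few walks of the second kind.

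Fix a positive integer $w\le d/4$, and extend strings by zeros to all of $\mathbb Z$. Put

$$m_x(t)=\sum_{r=1}^wx_{t+r},\qquad F_x(t)=\frac1w\sum_{r=1}^wm_x(t-r),$$

$$g_x(t)=F_x(t+1)-F_x(t)=\frac{m_x(t)-m_x(t-w)}w,\qquad W_x(t)=\max\Big\{0,\,|g_x(t)|-\frac12\Big\}.$$

These quantities depend only on the letters within distance $w$ of $t$. Changing $t$ by one changes $m_x(t)$ by at most 1. By Fact 1, so does replacing $x$ by an adjacent string. Hence either change affects $F$ by at most 1, and affects $g$ and $W$ by at most $2/w$. Also, $0\le W\le1/2$.

The *flux* of a move from $x$ to $y$, with interval $[a,b]$ and sign $\sigma$, is

$$\frac\sigma2\sum_{t\in[a,b]}\big(W_x(t)+W_y(t)\big).$$

Reversing a move negates its flux. The flux of a *walk*, that is, of a sequence of consecutive moves, is the sum of the fluxes of its moves.

**Lemma 13.** A closed walk of $L\le w/8$ moves has flux at most $43Lw$ in absolute value.

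**Proof:** We first show that for a move from $x$ to $y$ and any interval $I$,

$$\Big|\sum_{t\in I}(W_x(t)-W_y(t))\Big|\le21.\tag{4}$$

At most $10w$ positions are within distance $w+1$ of $a$ or $b$, and each contributes at most $2/w$. The other positions outside $[a,b]$ contribute nothing. The other positions inside $[a,b]$ form an interval on which $W_y(t)=W_x(t+\sigma)$, so their contribution telescopes and is at most $1/2$ in absolute value. This proves (4).

Let the walk visit $x^0,\dots,x^L=x^0$, and let its $i$-th move have interval $I_i$ and sign $\sigma_i$. Put $q(t)=\sum_{i:\,t\in I_i}\sigma_i$. By (4), the flux differs from $\sum_tq(t)W_{x^0}(t)$ by at most $21L^2$. Let $e(t)$ be the number of moves whose interval has an endpoint within distance $2w$ of $t$. Then $\sum_te(t)\le10Lw$.

Fix $t$. Put $t_0=t$ and $t_i=t_{i-1}-\sigma_i\mathbf 1[t\in I_i]$. Then $t_L=t-q(t)$ and $|t_i-t|\le w/8$. If move $i$ is not counted in $e(t)$, it either fixes or translates the entire relevant window, so $F_{x^i}(t_i)=F_{x^{i-1}}(t_{i-1})$. Otherwise these two values differ by at most 2. Since the walk is closed,

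$$|F_{x^0}(t-q(t))-F_{x^0}(t)|\le2e(t).$$

If $W_{x^0}(t)>0$, then within distance $w/8$ of $t$ the function $g_{x^0}$ has constant sign and absolute value at least $1/4$. The left hand side is then at least $|q(t)|/4$. Therefore $|q(t)|W_{x^0}(t)\le4e(t)$ for every $t$. The flux is thus at most $40Lw+21L^2\le43Lw$ in absolute value. □

**Proof of Theorem 12.** Replacing $J$ by $K+J$, we may assume that $J\ge K$, and we must show that $K^2J=\Omega(d)$. Put $\eta=\lceil J/K\rceil$ and $w=\eta\lceil200K\rceil$. Then $K\eta\le2J$ and $200J\le w\le402J$. If $w>d/4$ we are done, so assume that $w\le d/4$.

Let $(p_t)_{t\in\mathbb Z}$ be the periodic sequence that repeats $0^w1^w$, and put $x^i=p_{i+1}\cdots p_{i+d}$. Then $x^0,x^1,\dots,x^{2w}=x^0$ is a closed walk whose moves have interval $[1,d]$ and sign $+1$. Its flux is $\sum_{i=0}^{2w-1}\sum_{t\in[d]}W_{x^i}(t)$.

For each $t\in[w,d-w]$ there is an $i$ with $g_{x^i}(t)=1$. So at least $w/8$ residues $i$ modulo $2w$ have $g_{x^i}(t)\ge3/4$, and hence $W_{x^i}(t)\ge1/4$. The flux of this walk is therefore at least $(d-2w)w/32\ge dw/64$.

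Put $n=2w/\eta=O(K)$, and label the points of a triangular grid by

$$y_{i,j}=\mu(x^{i\eta},x^{j\eta},x^0),\qquad0\le j\le i\le n.$$

Then $y_{i,i}=x^{i\eta}$ and $y_{i,0}=y_{n,j}=x^0$. Horizontal and vertical neighbors have labels at edit distance at most $2K\eta+J\le5J$. Assign to each such edge a walk of at most $5J$ moves between its labels, using the empty walk along the two constant sides. Assign to each edge of the diagonal the corresponding $\eta\le2J$ moves of the periodic walk.

The grid has at most $n^2$ cells, which are squares and triangles. The boundary of each cell is a closed walk of at most $20J\le w/8$ moves. Orient all cells consistently and add their fluxes. The interior edges cancel, and what remains is the flux of the periodic walk. By Lemma 13,

$$dw/64\le n^2\cdot43\cdot20J\cdot w.$$

Hence $K^2J=\Omega(d)$. □

**Corollary 14.**

1. Let $\varphi:(\{0,1\}^d,\mathrm{ed})\to\ell_1$ be 1-Lipschitz, and let $\rho:\ell_1\to\{0,1\}^d$ be a deterministic map with $\rho\circ\varphi=\mathrm{id}$. If $K\ge1$, $J\ge0$, and $\mathrm{ed}(\rho(u),\rho(v))\le K\|u-v\|_1+J$ for all $u,v$, then $K^2(K+J)=\Omega(d)$.
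2. Every bijection $\pi:(\{0,1\}^d,\mathrm{ed})\to(\{0,1\}^d,\mathcal H)$ has distortion $\Omega(d^{1/3})$.

**Proof:** The coordinatewise median of three vectors is 1-Lipschitz in each argument. For the first part, apply Theorem 12 to $\mu(x,y,z)=\rho(\mathrm{med}(\varphi(x),\varphi(y),\varphi(z)))$. For the second, apply it to $\mu(x,y,z)=\pi^{-1}(\mathrm{med}(\pi(x),\pi(y),\pi(z)))$, with $K$ the distortion of $\pi$ and $J=0$. □

## Appendix

We include the standard proof that suitable expanders exist.

**Lemma 15.** Let $0<\epsilon<1$ and $\Delta\ge10\log(2N/\epsilon)$. Split $[100\Delta s]$ into $\Delta$ groups of size $100s$, and let each $i\in[N]$ choose one neighbor in each group, uniformly and independently. Then (1) holds with probability at least $1-\epsilon$.

**Proof:** Fix $C$ with $|C|=k\le s$, and reveal its $k\Delta$ choices one at a time. Conditioned on the earlier choices, each one repeats an earlier neighbor with probability at most $1/100$. By the Chernoff bound, the probability of at least $k\Delta/10$ repetitions is at most $(e/10)^{k\Delta/10}\le2^{-k\Delta/10}$. A union bound over $C$ gives failure probability at most

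$$\sum_{k\ge1}\big(N2^{-\Delta/10}\big)^k\le\sum_{k\ge1}(\epsilon/2)^k\le\epsilon.\qquad\square$$
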